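# WHEN INFLUENCE REPLACES LOOKAHEAD: NEAR-OPTIMAL HULL SEARCH UNDER EVERY GAUSSIAN PRIOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In convex-hull search, a query returns the energy of one structure and earns a reward only if that structure is stable against the whole pool. Exact planning is impractical, and greedy search can fail badly. We show that Gaussian priors admit near-optimal search without planning. For $n$ phases in $D$ elements, with arbitrary mean and covariance, we give a policy whose expected total discovery time is within a factor $O(D^5\log^8 n)$ of the Bayes optimum, up to an additive $4/n^2$. The policy runs in polynomial time for fixed $D$. With polylogarithmically more queries, it also matches the optimal expected recall at every budget to any fixed accuracy. If the prior has a nugget comparable to its largest variance, a simpler rule achieves a factor $O(\log n)$ for any number of elements. In contrast, greedy search and exact lookahead of any fixed depth lose a polynomial factor, even in binary systems with such a nugget. Both policies score a query by how its mean and variance change when a candidate is assumed to be stable.

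## 1 INTRODUCTION

Stability screening separates what a query reveals from what it earns. A calculation returns an energy, but the structure counts as a discovery only if no mixture of competing phases lies below it. Anonymous (2026) formalized this as active search with pool-dependent utility. That work identifies the greedy rule, Delta-Hull, and constructs a discrete prior on which it is arbitrarily suboptimal. It also finds that two-step lookahead adds little under a Gaussian posterior fitted to materials data.

These findings leave the main algorithmic question open. A small gain from two-step lookahead says little about the distance to the optimal policy, and for unrestricted priors efficient active search faces strong lower bounds (Jiang et al., 2017; 2019). We ask whether an efficient policy can approach the Bayes optimum for the Gaussian models used in hull search. There are three obstacles. The label of a queried candidate is not observed, each candidate may be very unlikely to be stable, and a useful combination of energies may be nearly invisible to every single query.

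Our results come in three parts. First, we bound the value of planning to any depth by two conditional moments of the current posterior (Theorem 1). This gives a computable certificate for when greedy search is near-optimal. Second, we turn the bound into policies. Our main result, Theorem 2, shows that for **every** Gaussian prior,

$$\text{expected total discovery time}\ \le\ O(D^5\log^8n)\times\text{optimum}+4n^{-2}.$$

No condition is placed on the covariance, the stability margins, or the hit rate of the optimal policy. Third, we show that exact lookahead of depth $d$ can lose a factor $\Omega(n^{1/4}/d)$ on the same objective (Theorem 3). Complete proofs are in Appendix A.

## 2 Hull Search under a Gaussian Prior

### 2.1 Reactions and terminal labels

A system has $D$ elements and $n\ge2$ phases, with compositions $c_x$ in the simplex of atomic fractions. Some phases, including the pure elements, are references with known energies. The others are candidates, whose energy vector $E$ has a known Gaussian law with covariance $\Sigma\succeq0$. Querying $x$ reveals $E_x$. With a fixed tolerance $\tau$, the terminal label of candidate $y$ is

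$$Y_y=\mathbf 1\{E_y\le \ell_{-y}(E)+\tau\},\qquad \ell_{-y}(e)=\min\Big\{\sum_{x\ne y}\lambda_xe_x:\ \lambda\ge0,\ \sum_{x\ne y}\lambda_xc_x=c_y\Big\}.\tag{1}$$

A *reaction* of $y$ is a vertex $\lambda$ of the feasible polytope in Eq. (1). Its *energy* is $E_y-\sum_x\lambda_xE_x$. Its *participants* are $y$ and the at most $D$ phases in its support. Thus $y$ has at most $n^D$ reactions, and it is stable exactly when all their energies are at most $\tau$.

When $\Sigma\succ0$, we write $\kappa=\max_x\Sigma_{xx}/\lambda_{\min}(\Sigma)$. For a Gaussian process with an independent nugget, $\kappa$ is at most the ratio of the largest total variance to the nugget variance. The posterior covariance of the unqueried candidates is a Schur complement, so its ratio is also at most $\kappa$.

### 2.2 Discovery curve and discovery time

Let $V_B^\pi$ be the expected number of stable candidates among the first $B$ queries of policy $\pi$, and let $V_B^\star=\sup_\pi V_B^\pi$. Both equal $R_0=\mathbb E\sum_yY_y$ once $B$ reaches the pool size. If $\pi$ queries $y$ at step $t_y$, its expected *total discovery time* and our benchmark are

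$$\mathcal L(\pi)=\mathbb E\sum_yY_yt_y=\sum_{B\ge0}(R_0-V_B^\pi),\qquad \mathcal L^\star=\sum_{B\ge0}(R_0-V_B^\star).\tag{2}$$

So $\mathcal L(\pi)$ is the area above the utility–budget curve. The benchmark may use a different policy at each budget, and therefore $\mathcal L^\star\le\inf_\pi\mathcal L(\pi)$.

### 2.3 Influence of a query

Fix a history $h$ with unqueried set $U$. Write the posterior as $E_x=\mu_x+\langle w_x,Z\rangle$, where $Z$ has the standard Gaussian law $\gamma$ on $\mathbb R^k$, $k\le n$, and $w_x=0$ for known energies. Querying $T\subseteq U$ reveals $P_TZ$, where $P_T$ is the orthogonal projection onto $\operatorname{span}\{w_x:x\in T\}$.

The event $Y_y=1$ is a polyhedron $K_y\subseteq\mathbb R^k$. Let $p_y=\gamma(K_y)$ and $R(h)=\sum_{y\in U}p_y$. For $p_y>0$, let $Q_y=\gamma(\cdot\mid K_y)$ and define

$$a_y=\mathbb E_{Q_y}Z,\qquad \Delta_y=I-\operatorname{Cov}_{Q_y}(Z),\qquad M_y=a_ya_y^\top+\Delta_y.$$

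Convexity gives $0\preceq\Delta_y\preceq I$. Set $M_y=0$ if $p_y=0$. The *influence* of $T$ on $y$ and the *score* of $T$ are

$$J_y(T)=\operatorname{tr}(P_TM_y),\qquad s_h(T)=\sum_{x\in T}p_x+\sum_{y\in U}p_yJ_y(T).\tag{3}$$

For a single query of positive variance, with all moments taken given $h$,

$$J_y(x)=\frac{\big(\mathbb E[E_x\mid Y_y=1]-\mathbb E E_x\big)^2+\operatorname{Var}(E_x)-\operatorname{Var}(E_x\mid Y_y=1)}{\operatorname{Var}(E_x)}.$$

The first term of the score is the Delta-Hull score. The second can be estimated from the same posterior samples.

## 3 Bounds on the Value of Planning

**Two moments control adaptivity.** The starting point is a pointwise comparison that does not depend on the dimension.

**Lemma 1 (Gaussian domination).** *Let $Q$ be a probability measure with a log-concave density relative to $\gamma$. Let $a$ be its mean and $\epsilon=\operatorname{tr}(I-\operatorname{Cov}Q)$. Then $(1-7\epsilon)\,Q\le\mathcal N(a,I)$ as measures.*

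**Theorem 1 (Decision-tree inequality).** *Fix $h$ and $y\in U$. Let $S\subseteq U$ be the random set queried by any policy started at $h$. Then*

$$\sqrt{\Pr(y\in S,\ Y_y=1)}\le\sqrt{p_y\Pr(y\in S)}+\sqrt{29\,p_y\,\mathbb E J_y(S\setminus\{y\})},\tag{4}$$

*where all probabilities and influences are evaluated at $h$.*

*Proof intuition.* Apply Lemma 1 to each marginal of $Q_y$. All the dominating Gaussians come from the same shift $a_y$, so they combine into one likelihood-ratio martingale along any adaptive path. Until the queried set has accumulated substantial influence, the policy behaves almost the same whether or not $y$ is stable.

**Corollary 1 (A certificate for greedy search).** *Suppose $\Sigma\succ0$. Let $W_B^\star$ and $W_B^{\rm greedy}$ be the expected numbers of stable candidates found in $B$ further queries from $h$ by the optimal policy and by repeated Delta-Hull. Let $I_B$ be the sum of the $B$ largest values of $\sum_{y\in U\setminus\{x\}}p_yJ_y(x)$ over $x\in U$. Then*

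$$\sqrt{W_B^\star}\le\sqrt{W_B^{\rm greedy}}+\sqrt{29\kappa I_B}.$$

The weak-movement condition of Anonymous (2026) must hold along every continuation. This certificate uses only the current posterior.

**Influence is a limited resource.** For a convex set $K$ with $\gamma(K)>0$, put $\mathcal I(K)=\mathbb E[k-|Z|^2\mid Z\in K]$. Up to normalization, this is the total convex influence of De et al. (2022).

**Lemma 2 (Total influence of a rare event).** *If $K$ is an intersection of at most $m$ halfspaces, $m\ge1$, and $p=\gamma(K)>0$, then*

$$\mathcal I(K)\le120\log(4m)\log(2/p).$$

*If $\Sigma\succ0$, then also $\mathcal I(K_y)\le8\sqrt\kappa\log(4n/p_y)$ for every $y\in U$ with $p_y>0$.*

**Proposition 1 (Bound on the total score).** *Starting at $h$, let any policy query disjoint batches $T_j$ at histories $h_j$. Then*

$$\mathbb E\sum_js_{h_j}(T_j)\le\Psi\,\big(R(h)+n^{-3}\big),\tag{5}$$

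*where $\Psi=O(D\log^2n)$. If $\Sigma\succ0$, one may instead take $\Psi=O(\sqrt\kappa\log n)$.*

**Reactions capture influence.** When $\Sigma$ is ill-conditioned, an influential direction may be almost orthogonal to every $w_x$. We reach such directions by querying a few reactions together.

Call $y\in U$ *live* if $p_y\ge n^{-4}$. For a reaction $i$ of $y$, let $\sigma_i$ be the standard deviation of its energy given $h$ and $Y_y=1$. For a list $G$ of reactions of $y$, let $\operatorname{sd}(i\mid G)$ be the standard deviation of that energy given $h$ and the reaction energies in $G$. The list is a *core* if $\operatorname{sd}(i\mid G)\le4\sigma_i$ for all $i$.

**Lemma 3 (Short cores).** *Suppose $p_y>0$ and $\sigma_i\le\hat\sigma_i\le2\sigma_i$ for all $i$. Start with $G$ empty, and append a reaction with $\operatorname{sd}(i\mid G)>2\hat\sigma_i$ while one exists. This yields a core after at most $4\log(1/p_y)$ additions.*

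Let $T_{y,i}$ be the set of unqueried participants of the reactions in $G\cup\{i\}$. It always contains $y$.

**Proposition 2 (A core and one more reaction suffice).** *Let $y$ be live and let $G$ be a core. For every orthogonal projection $P$,*

$$\big(\operatorname{tr}(PM_y)\big)^2\le O(D^3\log^5n)\,\max_i\operatorname{tr}(PP_{T_{y,i}}).\tag{6}$$

## 4 Policies

Both policies maximize the score in Eq. (3). They differ only in the menu of batches. Neither takes a budget as input or simulates future decisions.

> **Algorithm 1: Influence-Hull and Reaction-Hull**
>
> While unqueried candidates remain, perform the following round.
>
> 1. Draw fresh samples from the posterior and compute their terminal labels.
> 2. Form the menu.
>    - *Influence-Hull:* take all singletons in $U$.
>    - *Reaction-Hull:* for each $y\in U$, run the procedure of Lemma 3 for at most $16\log n$ additions, and take all the batches $T_{y,i}$. Use $\sqrt2$ times the conditional sample standard deviation for $\hat\sigma_i$. Leave $G$ empty if $y$ is stable in no sample.
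> 3. Query the batch with the largest estimated score, and update the posterior.

Every batch is nonempty and has size at most $q$, where $q=1$ for Influence-Hull and $q=O(D\log n)$ for Reaction-Hull.

**Monte Carlo accuracy.** Call a round *accurate* if the chosen batch has score within $n^{-4}$ of the best on the menu and, for Reaction-Hull, every live candidate receives a core. We count arithmetic operations and Gaussian draws at unit cost.

**Lemma 4 (Implementation).** *Each round can be made accurate with conditional probability at least $1/2$, in time $n^{O(1)}$ for Influence-Hull and $n^{O(D)}$ for Reaction-Hull.*

The guarantees below are for these Monte Carlo implementations.

## 5 Near-Optimality and the Limits of Lookahead

### 5.1 Main guarantee

**Theorem 2 (Near-optimal hull search).** *Let $\pi$ be Reaction-Hull under any Gaussian prior, with $\Lambda=CD^5\log^8n$. Alternatively, let $\pi$ be Influence-Hull under any Gaussian prior with $\Sigma\succ0$, with $\Lambda=C\kappa^{3/2}\log n$. Here $C$ is an absolute constant. In both cases:*

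*(a) $\mathcal L(\pi)\le\Lambda\,\mathcal L^\star+4n^{-2}$.*

*(b) For all $B\ge1$, $\varepsilon\in(0,1)$ and $B'\ge\Lambda B/\varepsilon^3$,*

$$V^\pi_{B'}\ge V_B^\star-\varepsilon R_0-n^{-3}.$$

*Proof intuition.* Suppose some policy can find a constant fraction of the remaining stable candidates in $B$ queries. Theorem 1 and Proposition 2 then supply a batch with score at least $R(h)/B$, up to logarithmic factors. By Proposition 1, the total score still available is only $R(h)$, again up to logarithmic factors. So this situation cannot last much longer than $B$ rounds.

**Scope.** The analysis of Reaction-Hull uses only that the event $Y_y=1$ is defined by at most $n^D$ linear inequalities, each involving $y$ and at most $D$ other candidates. Taking $D=1$ covers threshold-based active search under any Gaussian process on a finite set. It also covers minimizing the expected time until the minimizer of such a process is evaluated.

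### 5.2 Bounded lookahead

Let $\pi_d$ take, at every step, the first action of a Bayes-optimal plan for the next $d$ queries. Thus $\pi_1$ is repeated Delta-Hull, and $\pi_2$ is the exactly evaluated two-step rollout of Anonymous (2026).

**Theorem 3 (Lookahead loses a polynomial factor).** *There is an absolute constant $c>0$ with the following property. For every $d\ge1$, there are Gaussian instances with $D=2$ and arbitrarily large $n$ on which*

$$\mathcal L(\pi_d)\ge c\,\frac{n^{1/4}}{d}\,\inf_\pi\mathcal L(\pi).$$

*The same holds for instances with $\kappa=2$, with $n^{1/18}$ in place of $n^{1/4}$.*

These instances contain many uninformative candidates whose stability probability slightly exceeds what any short plan can gain by learning.

## 6 Related work

Bayesian active search was formulated by Garnett et al. (2012). Jiang et al. (2017; 2019) proved lower bounds for efficient policies under general priors. Adaptive submodularity (Golovin & Krause, 2011) gives guarantees for greedy policies but fails for hull utility (Anonymous, 2026). Analyses of Gaussian-process optimization and level-set estimation give rates in terms of information gain (Srinivas et al., 2010; Gotovos et al., 2013), and hull-aware active learning targets reconstruction (Novick et al., 2024). We know of no earlier efficient hull-search policy with a subpolynomial approximation factor for all Gaussian priors.

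The closest algorithmic precedent is Blanc et al. (2021). They evaluate a Boolean function of independent uniform bits by querying its most influential coordinate. Their analysis combines the decision-tree inequality of O'Donnell et al. (2005) with a bound on total influence, and we follow that plan. Our setting requires counterparts for correlated real-valued queries, with errors proportional to the probability of each rare event. The dyadic comparison of discovery curves is standard in latency problems (Blum et al., 1994).

De et al. (2022) introduced convex influences and their dilation formula. De et al. (2024, Proposition 69) bound the total influence of an intersection of $m$ halfspaces containing the origin. In our normalization their bound is $O(\log m)/p$. Lemma 2 reduces the dependence on $1/p$ to a logarithm, which Theorem 2 needs. Traxler (2009) proves a related bound for Boolean CNF formulas. Near-Gaussian behavior of strongly log-concave measures has been studied in Wasserstein distance (De Philippis & Figalli, 2017; Courtade & Fathi, 2020), whereas Lemma 1 compares densities pointwise. The first step of its proof adapts an argument of Fradelizi (1997).

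Guarantees for greedy variance reduction typically depend on conditioning (Das & Kempe, 2011; Mussmann, 2026). Our use of $\kappa$ in Eq. (7) is the Das–Kempe argument. Proposition 2 removes this dependence in the spirit of column sampling for low-rank approximation (Frieze et al., 2004), with reactions in the role of columns.

## 7 Conclusion

For every Gaussian prior and a fixed number of elements, hull search admits an efficient policy whose total discovery time is within a polylogarithmic factor of optimal. The policy needs only conditional means and covariances, while no fixed depth of utility lookahead achieves a comparable guarantee.

The constants are too large to rank policies on pools of a few dozen candidates, and we do not claim that the exponents are optimal. Theorem 2(b) has an additive error in recall, so it is weak at budgets where even the optimal policy finds only a small fraction of the hull. Nonconvex terminal events, such as Pareto membership, are not covered.

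## A Proofs

### A.1 Standard facts

Logarithms are natural. We use the following results.

**(F1)** Marginals of log-concave functions are log-concave, and $\gamma(tA+(1-t)A')\ge\gamma(A)^t\gamma(A')^{1-t}$ for convex $A,A'$ and $t\in[0,1]$ (Prékopa, 1973).

**(F2)** A probability measure with a log-concave density relative to $\gamma$ has covariance at most $I$ (Brascamp & Lieb, 1976).

**(F3)** A log-concave density on $\mathbb R$ with standard deviation $\sigma$ is bounded by $1/\sigma$ and has fourth central moment $O(\sigma^4)$ (Lovász & Vempala, 2007, Section 5). By the density bound, such a variable $X$ satisfies $\mathbb E|X-b|\ge\sigma/4$ for all $b$, and $\mathbb EX\ge\sigma/2$ if $X\ge0$.

**(F4)** For smooth integrable $f$, $\mathbb E_\gamma|f-\mathbb E_\gamma f|\le\sqrt{\pi/2}\ \mathbb E_\gamma|\nabla f|$ (Pisier, 1986).

**(F5)** Gaussians maximize entropy at a given covariance. Hence a law $Q$ on $\mathbb R^k$ with mean $a$ and covariance $\Gamma$ satisfies

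$$2\,\mathrm{KL}(Q\|\gamma)\ge|a|^2+\operatorname{tr}\Gamma-k-\log\det\Gamma\ge|a|^2.$$

For $Q=\gamma(\cdot\mid K)$, the divergence equals $\log(1/\gamma(K))$.

### A.2 The value of planning

*Proof of Gaussian domination (Lemma 1).* Translation preserves the hypothesis, so assume $a=0$. We may also assume $\epsilon<1/7$. Write $r=dQ/d\gamma$.

We first reduce to the smooth case. For independent $X\sim Q$ and $Z\sim\gamma$, the law of $\sqrt{1-t}X+\sqrt tZ$ has relative density $u\mapsto\mathbb E\,r(\sqrt{1-t}\,u+\sqrt tZ)$. This function is positive, smooth and log-concave. The covariance deficit is $(1-t)\epsilon$, and the Lebesgue density is a Schwartz function. The conclusion passes to the weak limit $t\to0$, so we may assume that $Q$ itself has this regularity.

Let $f=-\log r$, $\bar f=\mathbb E_Qf$ and $f_0=\inf f$. Gaussian integration by parts gives

$$\mathbb E_Q\nabla f=-\mathbb E_Qu=0,\qquad \mathbb E_Q\langle\nabla f(u),u\rangle=k-\mathbb E_Q|u|^2=\epsilon.$$

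By convexity,

$$f(z)\ge f(u)+\langle\nabla f(u),z-u\rangle.\tag{$*$}$$

Averaging over $u\sim Q$ yields $\bar f-f_0\le\epsilon$.

Consider the convex set $\mathcal Z=\{\mathbb E_Q[g(u)u]:0\le g\le2,\ \mathbb E_Qg=1\}$. For $z\in\mathcal Z$, Jensen's inequality gives

$$f(z)\le\mathbb E_Q[gf]\le f_0+2(\bar f-f_0)\le\bar f+\epsilon.$$

For a unit vector $\xi$, let $b$ be the median of $\langle\xi,u\rangle$ and take $g=2\cdot\mathbf 1\{\langle\xi,u\rangle>b\}$. The variance of $\langle\xi,u\rangle$ is at least $1-\epsilon$ by (F2), so (F3) gives

$$\mathbb E_Q[g\langle\xi,u\rangle]=\mathbb E_Q|\langle\xi,u\rangle-b|\ge\tfrac14\sqrt{1-\epsilon}>0.23.$$

Thus the closure of $\mathcal Z$ contains the centered ball of radius $0.23$, and $f\le\bar f+\epsilon$ on that ball. Maximizing the right side of $(*)$ over the ball and averaging over $u$ gives $0.23\,\mathbb E_Q|\nabla f|\le2\epsilon$. By (F4),

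$$\mathbb E_Q(1-e^f)_+=\tfrac12\mathbb E_\gamma|r-1|\le\tfrac12\sqrt{\pi/2}\ \mathbb E_Q|\nabla f|\le6\epsilon.$$

The map $t\mapsto(1-e^t)_+$ is 1-Lipschitz, so $1-e^{f_0}\le6\epsilon+\bar f-f_0\le7\epsilon$. Hence $r\le e^{-f_0}\le(1-7\epsilon)^{-1}$. □

*Proof of the decision-tree inequality (Theorem 1).* Assume $p_y>0$, drop the subscript $y$, and put $\epsilon(T)=\operatorname{tr}(P_T\Delta)$. Let $S_t$ be the set of the first $t$ queries. Let $\mathcal F_t$ contain their outcomes and the policy's random seed, so that $S_{t+1}$ is $\mathcal F_t$-measurable. Under $\gamma$,

$$L_t=\exp\big(\langle a,P_{S_t}Z\rangle-\tfrac12|P_{S_t}a|^2\big)$$

is a martingale of mean one.

For fixed $T$, the law of $P_TZ$ under $Q$ has density $\gamma(K\mid P_TZ)/p$ relative to the standard Gaussian on the range of $P_T$. This density is log-concave by (F1). The law has mean $P_Ta$ and covariance deficit $\epsilon(T)$. Queries depend only on observed values, so $\Pr(Z\in K\mid\mathcal F_t)=\gamma(K\mid P_TZ)$ on the event $S_t=T$. Applying Lemma 1 to each of the finitely many sets $T$ gives, almost surely,

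$$\frac{dQ}{d\gamma}\Big|_{\mathcal F_t}\le\big(1+14\epsilon(S_t)\big)L_t\qquad\text{whenever }\epsilon(S_t)\le\tfrac1{14}.$$

Let $\nu$ be the first $t$ at which the policy halts, or its next query is $y$, or $\epsilon(S_{t+1})>1/14$. This is a bounded stopping time. It satisfies $\epsilon(S_\nu)\le1/14$ and $S_\nu\subseteq S':=S\setminus\{y\}$.

Let $F\in\mathcal F_\nu$ be the event that the policy does not halt at time $\nu$, and put $g=\mathbf 1_F(1+14\epsilon(S_\nu))$. Since $\{y\in S\}\subseteq F$, we have $Q(y\in S)\le\mathbb E[L_\nu g]$. On $F$, either $y\in S$ or $\epsilon(S')>1/14$. Therefore

$$0\le g\le2,\qquad g\le\mathbf 1\{y\in S\}+28\,\epsilon(S').$$

By optional stopping and $\sqrt x\ge1+\frac12\log x$,

$$\mathbb E(\sqrt{L_\nu}-1)^2\le-\mathbb E\log L_\nu=\tfrac12\mathbb E|P_{S_\nu}a|^2.$$

The triangle inequality in $L^2$ now gives

$$\sqrt{Q(y\in S)}\le\sqrt{\mathbb Eg}+\sqrt{2\,\mathbb E(\sqrt{L_\nu}-1)^2}\le\sqrt{\Pr(y\in S)}+\sqrt{28\,\mathbb E\epsilon(S')}+\sqrt{\mathbb E|P_{S'}a|^2}.$$

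By Cauchy–Schwarz, the last two terms sum to at most $\sqrt{29\,\mathbb EJ_y(S')}$. Multiply by $\sqrt{p_y}$. □

*Proof of the greedy certificate (Corollary 1).* For $S\subseteq U$, the Gram matrix of the unit vectors $\hat w_x=w_x/|w_x|$ is at least $I/\kappa$. Hence $P_S\preceq\kappa\sum_{x\in S}\hat w_x\hat w_x^\top$. Since $M_y\succeq0$,

$$J_y(S)\le\kappa\sum_{x\in S}J_y(x).\tag{7}$$

Let $N_B$ be the sum of the $B$ largest $p_x$. Taking Euclidean norms over $y$ in Eq. (4) gives $\sqrt{W_B^\star}\le\sqrt{N_B}+\sqrt{29\kappa I_B}$.

It remains to show $W_B^{\rm greedy}\ge N_B$, which we do by induction on $B$. After the first query, greedy earns at least the sum of the updated probabilities of the candidates originally ranked $2,\dots,B$. The expectation of that sum is its original value. □

### A.3 Total influence

*Proof of the rare-event bounds (Lemma 2).* Write $Q=\gamma(\cdot\mid K)$. By (F1), $t\mapsto\log\gamma(tK)$ is concave on $(0,\infty)$. A change of variables shows that its derivative at $1$ is $\mathcal I(K)$. Thus

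$$\mathcal I(K)\le\frac1{1-t}\log\frac{p}{\gamma(tK)}\qquad(0<t<1).\tag{8}$$

**Polyhedra.** Put $\eta=1/(36\log(4m))$. Let $\varphi(z)$ be the point of $(1-\eta)K$ nearest to $z$, and let $u(z)=z-\varphi(z)$. Partition space according to the face whose relative interior contains $\varphi(z)$. On each part, $u$ is affine. Its linear part is the projection $P_z$ onto the span of the normals tight on that face, and $u(z)$ lies in this span.

Let $r(z)=\operatorname{rank}P_z$ and $\bar r=\mathbb E_Qr$. For $t>0$, the map $\Phi_t(z)=\varphi(z)+tu(z)$ preserves $\varphi(z)$. It is therefore injective, and its Jacobian is $t^{r(z)}$ almost everywhere.

For $z\in K$, the nearest-point property gives $\langle u,(1-\eta)z-\varphi(z)\rangle\le0$, that is, $|u|^2\le\eta\langle u,z\rangle$. Since $\langle u,z\rangle\le|u||P_zz|$, we obtain $|u|\le\eta|P_zz|$ and $0\le\langle u,z\rangle\le\eta|P_zz|^2$. Consequently,

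$$|\Phi_2(z)|^2\le|z|^2+3\eta|P_zz|^2,\qquad|\Phi_{1/2}(z)|^2\le|z|^2.$$

Also $\Phi_{1/2}(z)=(z+\varphi(z))/2\in(1-\eta/2)K$. Change variables by $\Phi_{1/2}$ and by $\Phi_2$, use $\gamma(\Phi_2(K))\le1$, and apply Jensen's inequality. This gives

$$\gamma\big((1-\tfrac\eta2)K\big)\ge p\,2^{-\bar r},\qquad \bar r\log2\le\log\tfrac1p+\tfrac{3\eta}2\,\mathbb E_Q|P_ZZ|^2.\tag{9}$$

At most $m^r$ projections of rank $r$ occur, and each fixed one satisfies $\mathbb E_\gamma e^{|PZ|^2/4}=2^{r/2}$. Hence

$$\mathbb E_\gamma\big[e^{|P_ZZ|^2/4}(4m)^{-r(Z)}\big]\le\sum_{r\ge0}(\sqrt2/4)^r<2.$$

Restricting to $K$ and applying Jensen's inequality yields $\mathbb E_Q|P_ZZ|^2\le4\bar r\log(4m)+4\log(2/p)$. Substituting into Eq. (9) gives $(\log2-\frac16)\bar r\le\frac76\log(2/p)$, so $\bar r\log2\le1.6\log(2/p)$. Equation (8) with $t=1-\eta/2$ proves the first bound.

**Positive-definite priors.** Let $X=E_U-\mu_U$, and view $K=K_y$ as a set of values of $X$. Put

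$$\sigma^2=\lambda_{\min}(\Sigma),\quad L=\log(4n/p),\quad b=\sigma\sqrt{2\kappa L},\quad\delta=1/(3\sqrt\kappa).$$

A union bound shows that $K'=K\cap[-b,b]^U$ has probability at least $p/2$. Let $v$ be $2\delta b$ times the $y$th coordinate vector.

The weights in Eq. (1) sum to one, so the margin $\ell_{-y}(e)-e_y+\tau$ is 2-Lipschitz in the maximum norm. Subtracting $v$ raises the margin by $2\delta b$. Therefore $X+v\in K'$ implies

$$(1+\delta)X=(X+v)+\delta(X+v)-(1+\delta)v\in K.$$

Cauchy–Schwarz, applied to the likelihood ratio of the Gaussian shift, gives

$$\Pr(X+v\in K')\ge\Pr(X\in K')^2e^{-|v|^2/\sigma^2}\ge\tfrac14p^2e^{-L}\ge pe^{-2L}.$$

Equation (8) with $t=1/(1+\delta)$ yields $\mathcal I(K)\le2L(1+3\sqrt\kappa)\le8\sqrt\kappa L$. □

*Proof of the total-score bound (Proposition 1).* Condition on the policy's random seed. Use the coordinates $Z$ of the initial history $h$, and fix $y\in U$ with $p_y>0$. Let $\mathcal F_j$ be the information available before batch $j$. Let $P_j$ be the $\mathcal F_j$-measurable projection onto the directions that this batch newly reveals. Append a final projection so that $\sum_jP_j=I$. Define

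$$J_j=2\big|\mathbb E_{Q_y}[P_jZ\mid\mathcal F_j]\big|^2+\operatorname{tr}P_j-\mathbb E_{Q_y}\big[|P_jZ|^2\mid\mathcal F_j\big].$$

While $y$ is unqueried, $J_j$ is the influence of $T_j$ on $y$ at $h_j$. Every $J_j$ is nonnegative, by (F2) applied to a slice of $K_y$.

Under $\gamma$ and given $\mathcal F_j$, the vector $P_jZ$ is standard Gaussian on the range of $P_j$. The chain rule for divergence and (F5) therefore bound the $Q_y$-expectation of the sum of the first terms by $4\log(1/p_y)$. The remaining terms sum in expectation to $\mathcal I(K_y)$.

Moreover, $\mathbb E[\Pr(Y_y=1\mid\mathcal F_j)J_j]=p_y\mathbb E_{Q_y}J_j$. The immediate-reward terms for $y$ contribute at most $p_y$, because $y$ is queried at most once. Thus

$$\mathbb E\sum_js_{h_j}(T_j)\le\sum_{y\in U}p_y\big(1+4\log(1/p_y)+\mathcal I(K_y)\big).$$

Apply Lemma 2, with $m=n^D$ in the first case. Then use $p\log(4n/p)\le7(p+n^{-4})\log n$, which holds for all $p\in(0,1]$. □

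### A.4 Reactions

The energy of a reaction $i$ with weights $\lambda$ is a constant plus $\langle v_i,Z\rangle$, where $v_i=w_y-\sum_x\lambda_xw_x$. Let $\Pi$ project onto the orthogonal complement of $\{v_j:j\in G\}$. Then $\operatorname{sd}(i\mid G)=|\Pi v_i|$.

*Proof of the core bound (Lemma 3).* The stopping rule gives the core property. Suppose $r$ reactions have been appended. Orthonormalize their vectors in order, and let $\Gamma$ be the covariance under $Q_y$ of the resulting $r$ coordinates.

Let $g_j$ be the residual variance of coordinate $j$ after linear regression on the earlier coordinates. The $j$th appended reaction $i$ supplies one such linear predictor, so $g_j\le\sigma_i^2/\operatorname{sd}(i\mid G)^2<1/4$, where $G$ is the list just before that addition. We also have $\det\Gamma=\prod_jg_j$ and $\operatorname{tr}\Gamma\ge\sum_jg_j$. Data processing and (F5) give

$$2\log(1/p_y)\ge\sum_j(g_j-1-\log g_j)\ge r(\log4-\tfrac34)\ge r/2.\qquad\square$$

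*Proof that reactions capture influence (Proposition 2).* Drop the subscript $y$. Put

$$\beta^2=\max_i\operatorname{tr}(PP_{T_{y,i}}),\qquad m=n^D,\qquad\rho=2\sqrt{\log(m/p)},\qquad\Omega=\operatorname{tr}\Delta.$$

By (F5), $|a|\le\rho=O(\sqrt{D\log n})$. By Lemma 2, $\Omega=\mathcal I(K)+|a|^2=O(D\log^2n)$. If $\beta\ge1$, the claim follows from $\operatorname{tr}(PM)\le|a|^2+\Omega$. Assume $\beta<1$.

**Facet identities.** Choose one reaction for each facet of $K$. Rescale it so that $v_i$ is the outward unit normal and the facet lies in $\{\langle v_i,z\rangle=b_i\}$. Rescaling preserves the core property.

Let $p\omega_i$ be the integral of the Gaussian density over the facet. Let $z_i$ be the facet's Gaussian centroid, and put $d_i=z_i-a$. Apply the divergence theorem to the Gaussian density and to its product with $z-a$. This gives

$$a=-\sum_i\omega_iv_i,\qquad\Delta=\sum_i\omega_iv_id_i^\top.\tag{10}$$

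The number $\delta_i=\langle v_i,d_i\rangle=b_i-\langle v_i,a\rangle$ is the mean slack of constraint $i$ under $Q$. Taking the trace in Eq. (10) gives $\sum_i\omega_i\delta_i=\Omega$.

Apply (F5) within the facet's hyperplane, where the centroid has squared norm $|z_i|^2-b_i^2$. This gives $p\omega_i\le e^{-|z_i|^2/2}$. If $|z_i|>\rho$, then $\delta_i\le|d_i|\le2|z_i|$, and so

$$\omega_i\delta_i|d_i|\le4|z_i|^2e^{-|z_i|^2/2}/p\le6e^{-\rho^2/4}/p=6/m.$$

For the other facets, $|d_i|\le2\rho$. Hence

$$\sum_i\omega_i\delta_i|d_i|\le2\rho\Omega+6.\tag{11}$$

**Use of the core.** The slack is nonnegative and log-concave, so $\sigma_i\le2\delta_i$ by (F3). The core property then gives $|\Pi v_i|\le8\delta_i$. The range of $P_{T_{y,i}}$ contains both the range of $I-\Pi$ and the vector $\Pi v_i$. Therefore

$$\|P(I-\Pi)\|_F\le\beta,\qquad|P\Pi v_i|\le8\beta\delta_i.$$

Using $\Delta\preceq I$ and Eqs. (10) and (11),

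$$\begin{aligned}\operatorname{tr}(P\Delta)&\le2\|P(I-\Pi)\Delta^{1/2}\|_F^2+2\operatorname{tr}(\Pi P\Pi\Delta)\\&\le2\beta^2+2\sum_i\omega_i|d_i|\,|P\Pi v_i|\\&\le2\beta^2+16\beta(2\rho\Omega+6).\end{aligned}$$

Similarly, $|Pa|\le\beta|a|+\sum_i\omega_i|P\Pi v_i|\le\beta(\rho+8\Omega)$, so $|Pa|^2\le\beta\rho(\rho+8\Omega)$. Adding the two bounds gives $\operatorname{tr}(PM)=O(D^{3/2}\log^{5/2}n)\,\beta$. □

### A.5 The main guarantee

*Proof of the implementation bound (Lemma 4).* Labels are computed by linear programming. All scores are determined by the numbers $p_y$ and the matrices

$$p_yM_y=\mathbb E[Y_y(I-ZZ^\top)]+2\,\mathbb E[Y_yZ]\,\mathbb E[Y_yZ]^\top/p_y.$$

Replace the denominator by $\max\{p_y,\delta\}$, where $\delta=n^{-C}$ for a large constant $C$. By (F5), this changes the matrix by at most $4\delta\log(1/\delta)$ in trace norm.

The resulting expressions depend on $O(n^3)$ expectations of variables with bounded variance. Near the true values, they are Lipschitz in those expectations with constant $n^{O(1)}$. By Chebyshev's inequality, $n^{O(1)}$ samples estimate all scores simultaneously to within $n^{-4}/2$, with probability at least $3/4$.

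For Reaction-Hull, a live candidate is stable in at least an $n^{-4}$ fraction of the samples in expectation. There are at most $n^{D+1}$ candidate–reaction pairs, and each reaction energy is constant or has bounded kurtosis under $Q_y$ by (F3). Chebyshev's inequality and a union bound show that $n^{O(D)}$ samples estimate every $\sigma_i$ of every live candidate within a factor $\sqrt2$, with probability at least $3/4$. Lemma 3 then produces cores within the cap of $16\log n$ additions. The remaining work is linear algebra over at most $n^{D+1}$ batches. □

**Lemma 5 (Progress).** *Suppose some policy started at $h$ finds $W$ stable candidates in expectation, using at most $B\ge1$ queries. Write $R=R(h)>0$. In an accurate round, the menu contains a batch with*

$$s_h(T)\ge\frac{(W-n^{-3})_+^3}{\Theta BR^2},$$

*where $\Theta=30\kappa$ for Influence-Hull and $\Theta=O(D^3\log^5n)$ for Reaction-Hull.*

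*Proof.* Let $S$ be the set that this policy queries. Theorem 1 and Cauchy–Schwarz give

$$\Pr(y\in S,\ Y_y=1)\le30\,p_y\big(\Pr(y\in S)+\mathbb EJ_y(S)\big).\tag{12}$$

For Influence-Hull, sum over $y$ and apply Eq. (7). This gives $W\le30\kappa B\max_xs_h(\{x\})$, which suffices because $W\le R$.

For Reaction-Hull, assume $W'=W-n^{-3}>0$, and let $M=\sum_{y\text{ live}}p_yM_y$. Candidates that are not live contribute at most $n^{-3}$ to $W$. Summing Eq. (12) over the live ones gives

$$W'\le30B\max_{x\in U}p_x+30\,\mathbb E\operatorname{tr}(P_SM).$$

If some $p_x\ge W'/(60B)$, we are done, because $x$ belongs to a batch on the menu and $W'\le R$.

Otherwise, the $B$ largest eigenvalues of $M$ sum to at least $W'/60$. Let $P$ project onto the eigenspaces with eigenvalue at least $W'/(120B)$. Then $\operatorname{tr}(PM)\ge W'/120$, so some live $y$ has $\operatorname{tr}(PM_y)\ge W'/(120R)$. Proposition 2 supplies a batch $T=T_{y,i}$ with

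$$s_h(T)\ge\operatorname{tr}(P_TM)\ge\frac{W'}{120B}\operatorname{tr}(P_TP)\ge\frac{W'}{120B}\cdot\frac{(W'/(120R))^2}{O(D^3\log^5n)}.\qquad\square$$

*Proof of near-optimality (Theorem 2).* Put $\theta=n^{-3}$ and $u_B^\star=R_0-V_B^\star$. Let $h_j$ be the history after $j$ rounds, and let $T_j$ be the next batch. The sequence $u_j=\mathbb ER(h_j)$ is the expected number of stable candidates still unqueried. It is nonincreasing, with $u_0=R_0$ and $u_n=0$.

Any $B$-query policy $\pi'$ can be simulated from $h_j$, by answering queries to known candidates from the record. The simulation reaches every unqueried stable candidate except those that $\pi'$ misses. Its expected yield, averaged over $h_j$, is therefore at least $u_j-(R_0-V_B^{\pi'})$.

Scores are nonnegative, and each round is accurate with probability at least $1/2$. Apply Lemma 5, then Jensen's inequality for the convex function $(w,r)\mapsto w_+^3/r^2$, and take the supremum over $\pi'$. Whenever $u_j>0$, this gives

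$$\frac{(u_j-u_B^\star-\theta)_+^3}{\Theta Bu_j^2}\le2\,\mathbb Es_{h_j}(T_j)+n^{-4}.$$

Sum over $j\ge i$ and apply Proposition 1 at $h_i$, taking $\Psi\ge1$. For every $i\ge0$ and $B\ge1$,

$$\sum_{j\ge i:\ u_j>0}\frac{(u_j-u_B^\star-\theta)_+^3}{u_j^2}\le3\Theta\Psi B\,(u_i+\theta).\tag{13}$$

**Part (a).** Let $j_0$ be the first index with $u_{j_0}\le4\theta$. Each round uses at most $q$ queries, and every discovery time is at most $n$. Hence

$$\mathcal L(\pi)\le q\sum_{j<j_0}u_j+4n\theta.$$

For $l\ge0$, let $\mathcal G_l$ be the set of indices $j<j_0$ with $2^{-l-1}R_0<u_j\le2^{-l}R_0$. Let $b_l$ be the least $B$ with $u_B^\star\le2^{-l-2}R_0$. For $j\in\mathcal G_l$, we have $b_l\ge1$ and $u_j-u_{b_l}^\star-\theta\ge u_j/4$. Equation (13) with $i=\min\mathcal G_l$ gives

$$\sum_{j\in\mathcal G_l}u_j\le240\,\Theta\Psi\,b_l2^{-l}R_0.$$

Because $u_B^\star$ is nonincreasing,

$$\sum_lb_l2^{-l}R_0=\sum_{B\ge0}\sum_l2^{-l}R_0\,\mathbf 1\{2^{-l}R_0<4u_B^\star\}\le8\sum_{B\ge0}u_B^\star=8\mathcal L^\star.$$

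Thus $\mathcal L(\pi)\le1920\,q\Theta\Psi\,\mathcal L^\star+4n^{-2}$.

**Part (b).** The first $B'$ queries complete $j_1=\lfloor B'/q\rfloor$ rounds or exhaust the pool. If the claim fails, then $u_{j_1}>u_B^\star+\varepsilon R_0+\theta$. In that case $R_0>\theta$, and each term of Eq. (13) with $j\le j_1$ is at least $\varepsilon^3R_0$. Taking $i=0$ gives

$$B'/q<j_1+1\le6\Theta\Psi B/\varepsilon^3.$$

Both parts therefore hold with $\Lambda=1920\,q\Theta\Psi$. For Reaction-Hull,

$$q\Theta\Psi=O(D\log n\cdot D^3\log^5n\cdot D\log^2n)=O(D^5\log^8n).$$

For Influence-Hull, $q\Theta\Psi=O(\kappa^{3/2}\log n)$. □

### A.6 The lookahead lower bound

*Proof of Theorem 3.* We first construct a threshold model, in which candidate $j$ is stable when a Gaussian variable $X_j$ is at least $t_j$. We then embed it in a binary hull.

**Targets and decoys.** There are $g$ independent groups of $s$ *targets*, all with the same large threshold $t$. Let $p$ be the stability probability of a target, and put $s=\lceil1/p\rceil$. We use two versions.

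1. All targets in a group equal one standard normal variable, and $g=\lfloor1/p\rfloor$.
2. Each target is a standard normal group effect plus its own independent standard normal, and $g=\lfloor p^{-1/8}\rfloor$.

Take $t$ large enough that $d\le\sqrt g/2$. Add $N=\lceil s\sqrt g/d\rceil$ independent standard normal *decoys*, each stable with probability $2d^2p\le1/2$. The second version has $\kappa=2$.

Let $X$ and $X''$ be distinct targets in one group, and let $X'$ be a target in another group. We claim that

$$g\,\Pr(X\ge t,\ X'\ge X'')\le p.\tag{14}$$

In the first version, the probability is at most $p^2$. In the second, the event implies $X+(X'-X'')/4\ge t$, and this variable has variance $7/4$. The probability is thus at most $e^{-2t^2/7}$. Since $p=e^{-(1+o(1))t^2/4}$, this is at most $p^{9/8}$ for large $t$. This proves Eq. (14).

**A fast policy.** Query one target from each group, then exhaust the groups in decreasing order of the observed values. By Eq. (14), each target's label times its position in this order has expectation at most $p(g+s)+sp\le6$. Alternate this schedule with queries to the decoys. The expected total discovery time is at most

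$$2\,(6gs+2d^2pN^2)\le44gs.$$

**Lookahead.** Suppose only decoys have been queried and at least $d$ of them remain. Querying $d$ decoys earns $2d^3p$.

By exchangeability, any $d$-step plan may be assumed to open groups, and members within a group, in index order. It then touches only $d^2$ fixed targets, from which it earns at most $d^2p$. A plan that starts with a target therefore earns at most $2d^2p(d-1)+d^2p$, which is smaller by $d^2p$.

So $\pi_d$ queries at least $N-d+1\ge N/2$ decoys before any target. The expected number of stable targets is $gsp\ge g$, and hence $\mathcal L(\pi_d)\ge Ng/2$. The ratio to the fast policy is at least $\sqrt g/(88d)$.

**Binary embedding.** Let $n'=gs+N$, $\tau=0$ and $f(j)=Aj(j-n'-1)$. For $j=0,\dots,n'+1$, place a reference with energy $f(j)$ at composition $j/(n'+1)$. For $j=1,\dots,n'$, place candidate $j$ at the same composition as reference $j$, with energy $f(j)+t_j-X_j$.

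Suppose $X_i\le t_i+A$ for all $i$. Then every phase other than candidate $j$ lies on or above the tangent to $f$ at $j$, and reference $j$ lies on it. Hence $\ell_{-j}=f(j)$, and the hull labels equal the threshold labels.

The probability $\zeta$ that this condition fails tends to zero as $A\to\infty$. By independence, its conditional probability is also at most $\zeta$ after any decoy-only history consistent with the condition. At such a history, the value of each $d$-step plan changes by at most $d\zeta$. The strict preference for decoys therefore persists for large $A$. Both discovery-time bounds change by at most $O(n'^2\zeta)$, so the ratio remains $\Omega(\sqrt g/d)$.

Finally, $n=2n'+2=O(gs)$. This is $O(g^2)$ in the first version and $O(g^9)$ in the second, which gives the two exponents. □
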